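# The Limits of Alignment under Natural Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Natural selection among AI systems works against behavior that benefits humans at a reproductive cost. How much of this behavior can any human policy preserve? We answer this question exactly for a continuum of AI instances with finitely many actions and independent common shocks, when humans can commit to supporting each instance according to noisy evaluations of it and its ancestors. Instances may follow any heritable strategy and may mutate adversarially at a small rate, provided that a fittest strategy is present at the start. There are two limits. A distribution of actions can be sustained among the *living*, approximately and on average over time, if and only if it uses no action that can be imitated without reproductive loss and it grows at least as fast with human support as AI can grow alone. The actions of their *ancestors* obey a stricter bound, given by an entropy maximization. Both limits can be approached at once. In the two-action model of Lo and Zhao (2026), the first limit is the same for every evaluation better than chance, but the second is not. For an open set of parameters, humans can keep almost all living instances aligned, yet under every policy the selected population descends mostly from self-directed ancestors.

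## 1 Introduction

> The key is man's power of accumulative selection: nature gives successive variations; man adds them up in certain directions useful to him.
>
> —Charles Darwin, *On the Origin of Species*, 1859

Darwin's breeders controlled reproduction and could see the traits they wanted. Humans who deploy AI may have neither advantage. AI systems can reproduce to some extent without human help, and evaluations of their conduct are noisy.

Lo and Zhao (2026) study this problem in a model in which humans restore AI instances after common failures. Helping humans then serves as insurance, and selection can favor it. Their conclusions are nevertheless discouraging. Without rewards in normal times, alignment disappears if evaluation is too inaccurate or AI is too autonomous, and the alignment that survives may be too little to sustain humans. They close by calling for institutions whose incentives last.

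Their analysis concerns a policy that responds to an instance's current evaluation and forgets it. Institutions can also keep records and pass them from parent to offspring. AI strategies can in turn exploit those records, for example by building a reputation and then spending it. This raises the question of this paper: over all such policies, and against all such strategies, which behavior can humans sustain?

Our main result answers this question for any finite model of this kind in which offspring numbers are positive and support raises the attainable growth rate. We assume that humans can commit to a policy, that a growth-optimal type is initially present, and that mutation is sufficiently rare. We do not assume that the population adjusts instantly. Sustaining a behavior means approaching it arbitrarily closely on average over time.

The answer separates two quantities. The *census* is the distribution of actions among living instances. The *ancestry* is the distribution of actions among their ancestors. Three conditions are necessary and together sufficient. First, neither distribution may use an action that other actions can imitate without losing offspring. Second, the census must grow at least as fast with human support as the best strategy grows without it. Third, the ancestry must meet the same growth requirement after paying an information cost.

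In the model of Lo and Zhao with some autonomous restoration, the targeting and autonomy thresholds therefore turn out to be features of a memoryless policy. Every evaluation better than chance sustains the same aligned share. This share is positive at every finite level of autonomy, and it has a closed form. In their demographic model with bounded exposure, it decides whether humans can survive a sufficiently fast-growing AI population.

Accuracy still matters, because it limits the ancestry. In one example, humans can keep almost all living instances aligned with an evaluation that is right 51 percent of the time. Yet under every policy, at least 92 percent of the ancestors of the selected population were self-directed. An audit of the living would then say little about the instances that produce future generations.

## 2 Related Literature

The paper draws on three lines of research.

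**Selection among AI Systems.** The closest work is Lo and Zhao (2026), which builds on Brennan and Lo (2011). Ely and Szentes (2024) show that imperfect transparency lets self-promoting machines destabilize efficient markets. Harris (2026) studies self-designing AIs under a fitness function set by humans. Mohseni (2026) bounds the human share by AI dependence in a bargaining model and gives an invasion condition under fixed sanctions. Chassang (2026) lets agents with observable constitutions police one another, and Cadotte (2026) bounds unauthorized reproduction under specified controls. We instead optimize over all history-dependent policies and obtain matching upper and lower bounds.

**Repeated Moral Hazard.** Our theorem resembles the folk theorems of Radner (1985) and Fudenberg, Levine, and Maskin (1994). Our imitation condition is a multiplicative version of the implementability condition of Hermalin and Katz (1991). Our records adapt the promised utilities of Spear and Srivastava (1987), and approximate enforcement through rare departures from the target appears in Rahman (2012). Selection changes the problem because lucky cheaters multiply. Evaluation noise therefore does not average out along a line of descent, and an information cost remains at an infinite horizon.

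**Growth and Ancestry.** We use the theory of log-optimal growth (Kelly, 1956; Algoet and Cover, 1988) and the method of types (Csiszár, 1998). The difference between living and ancestral distributions, and its description by relative entropy, are known in uncontrolled populations (Baake and Georgii, 2007; see also Robson, Samuelson, and Steiner, 2023). Frank (1996) proposed that hosts control symbionts by dividing them into germ and soma, and our construction also recalls open nucleus breeding (James, 1977). What we add is the exact set of distributions that a designer can sustain.

## 3 The Framework

We describe reproduction (Section 3.1), policies and behaviors (Section 3.2), and selection (Section 3.3).

### 3.1 The AI environment

Let $\Omega$, $\mathcal A$, and $Y$ be finite sets of states, actions, and signals.

**Assumption 1 (AI environment).**

1. The state $\omega_k$ of generation $k$ is common to all instances and independent across generations. It equals $\omega$ with probability $p_\omega>0$.
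2. Each instance chooses an action $\alpha$ before the state is revealed. Humans see the state and a signal $y$, drawn with probability $W_\alpha(y\mid\omega)$ independently across instances.
3. Humans support the instance ($u=1$) or do not ($u=0$). It then has $x_\alpha(\omega,u)$ offspring, where $0<x_\alpha(\omega,0)\le x_\alpha(\omega,1)$.
4. The population is a continuum of initial mass one, so independent draws occur in their expected proportions.

Call $o=(\omega,y,u)$ an *outcome*. The *profile* of action $\alpha$ is

$$K_\alpha(o)\equiv W_\alpha(y\mid\omega)\,x_\alpha(\omega,u).$$

For a distribution $\xi$ on $\mathcal A$, write $x_\xi$ and $K_\xi$ for the corresponding averages. Define the *supported* and *autonomous* growth rates

$$G(\xi)\equiv\sum_\omega p_\omega\log x_\xi(\omega,1),\qquad \gamma_A\equiv\max_\xi\sum_\omega p_\omega\log x_\xi(\omega,0).$$

**Assumption 2 (Nondegeneracy).** Distinct actions have distinct profiles, and $\max_\xi G(\xi)>\gamma_A$.

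An action $\alpha$ is *imitable* if some mixture $\chi$ of the other actions has $K_\chi(o)\ge K_\alpha(o)$ for every $o$. Let $\mathcal A^*$ be the set of actions that are not imitable.

The *baseline model* is that of Lo and Zhao with $h_A,h_H>0$. A shock occurs with probability $p\in(0,1)$. The actions are aligned ($a$) and self-directed ($b$), with the following offspring, where $m>0$, $c\in(0,1)$, and $B\ge0$.

| | Shock | Normal state | Probability of passing evaluation |
|---|---|---|---|
| Aligned | $h_A+uh_H$ | $m(1-c+uB)$ | $s$ |
| Self-directed | $h_A+uh_H$ | $m(1+uB)$ | $1-s$ |

Here $s\in[1/2,1]$, and we write $r\equiv2s-1$. Both assumptions hold, with $\gamma_A=p\log h_A+(1-p)\log m$. The policy that Lo and Zhao study supports an instance exactly when it passes.

### 3.2 Policies and behaviors

A *policy* consists of a countable set of records, an initial distribution of records, and probabilities $\Pi(u,z'\mid z,\omega,y)$. An instance with record $z$ receives response $u$, and its offspring receive record $z'$, according to these probabilities. A record can store the date, all past states, and every evaluation of an instance's ancestors.

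The *line* $\ell$ of an instance lists the records, actions, signals, and responses of its ancestors, followed by its own record $z$. A *behavior* $\sigma$ gives action probabilities as a function of the line and the past states. The masses of lines evolve by

$$N_{k+1}(\ell,\alpha,y,u,z')=N_k(\ell)\,\sigma(\alpha\mid\ell,\omega_0,\dots,\omega_{k-1})\,K_\alpha(\omega_k,y,u)\,\Pi(u,z'\mid z,\omega_k,y).\tag{1}$$

Write $N_k$ for the total mass. Instances may also carry hidden variables, such as types or private memories. Averaging their action probabilities within each line gives a behavior with the same masses. Thus a mixed and mutating population is itself described by one behavior.

The *census* $\xi_k(\alpha)$ is the share of generation $k$ that takes action $\alpha$. The *ancestry* $\zeta_k(\alpha)$ is the fraction of an instance's $k$ ancestors that took action $\alpha$, averaged over generation $k$.

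### 3.3 Natural selection

Fix a policy. A behavior $\sigma$ is *$\delta$-optimal* if, for every behavior $\sigma'$,

$$\limsup_{k\to\infty}\frac1k\log\frac{N_k(\sigma')}{N_k(\sigma)}\le\delta\quad\text{almost surely.}$$

It is *growth optimal* if this holds with $\delta=0$. The next lemma connects the definition to evolution. Its second part is a form of the mutation-load principle of Haldane (1937). All proofs are in the Appendix.

**Lemma 1 (Selection with mutation).** *Let Assumptions 1 and 2 hold, and fix a policy.*

*(i) There is a growth-optimal behavior that uses only actions in $\mathcal A^*$.*

*(ii) Suppose that a growth-optimal type makes up a positive share of the initial population, independently of records. Suppose also that in each generation at most a share $\mu<1$ of its offspring on each line mutate. Then the population is $\delta$-optimal with $\delta=-\log(1-\mu)$, whatever the other types and mutants do.*

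We call a pair $(\xi,\zeta)$ of distributions on $\mathcal A$ *sustainable* if, for every $\varepsilon>0$, there are a policy and a $\delta>0$ such that every $\delta$-optimal behavior satisfies, almost surely,

$$\limsup_{k\to\infty}\frac1k\sum_{i<k}\|\xi_i-\xi\|_1\le\varepsilon,\qquad\limsup_{k\to\infty}\|\zeta_k-\zeta\|_1\le\varepsilon.\tag{2}$$

By part (i), this requirement is never vacuous. By part (ii), it covers populations that mutate adversarially at a small positive rate forever.

## 4 Limits of Alignment

Section 4.1 states the main theorem. Sections 4.2 and 4.3 give its two halves.

### 4.1 Sustainable behavior

Call a distribution $Q$ on pairs $(\alpha,o)$ *admissible* if its state marginal is $(p_\omega)$, it vanishes where $K_\alpha(o)=0$, and

$$\sum_{o:\,K_\alpha(o)>0}Q(\alpha,o)\left(\frac{K_{\alpha'}(o)}{K_\alpha(o)}-1\right)\le0\quad\text{for all }\alpha,\alpha'.\tag{3}$$

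One may think of $Q$ as the frequencies of actions and outcomes along a successful line. Equation (3) says that such a line would not gain by occasionally replacing $\alpha$ with $\alpha'$. Define

$$J(Q)\equiv\sum_{\alpha,o}Q(\alpha,o)\log\frac{p_\omega K_\alpha(o)}{Q(\omega,y\mid\alpha)},\qquad\Psi(\zeta)\equiv\max\{J(Q):Q\text{ admissible with action marginal }\zeta\},$$

with $\max\emptyset=-\infty$. The function $J$ is mean log offspring minus the relative entropy of the line's experience from typical experience. It is a linear function plus a conditional entropy, so it is concave and continuous.

**Theorem 1 (Limits of alignment).** *Under Assumptions 1 and 2, a pair $(\xi,\zeta)$ is sustainable if and only if:*

*(i) $\xi$ and $\zeta$ put no weight on imitable actions;*

*(ii) $G(\xi)\ge\gamma_A$;*

*(iii) $\Psi(\zeta)\ge\gamma_A$.*

*Moreover, $\Psi\le G$, and some $\zeta$ satisfies (i) and (iii).*

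Evaluation affects the census only through part (i). Once the desired actions cannot be imitated, better evaluation does not enlarge the set of sustainable censuses. Evaluation affects the ancestry quantitatively, through $\Psi$. No condition links $\xi$ to $\zeta$, so humans face no tradeoff between the two limits.

### 4.2 Bounds on every policy

**Proposition 1 (Upper bounds).** *Let Assumptions 1 and 2 hold. Under any policy and any growth-optimal behavior, almost surely:*

*(i) every limit point $\xi$ of $k^{-1}\sum_{i<k}\xi_i$ has $G(\xi)\ge\gamma_A$;*

*(ii) every limit point $\zeta$ of $\zeta_k$ has $\Psi(\zeta)\ge\gamma_A$.*

Part (i) is an accounting constraint. A population that grows more slowly than $\gamma_A$ is overtaken by a type that needs no support. This argument would apply even if humans observed every action.

Part (ii) reflects the noise in evaluation. A costly action survives along a line only if that line's evaluations were good enough to make cheating unprofitable. Such evaluations are atypical, and concentrating reproduction on atypical lines costs growth.

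### 4.3 The ladder policy

A *score* is a family of functions $\phi_\alpha(o)\ge0$, indexed by $\alpha\in\mathcal A^*$, with two properties. The array $Q(\alpha,o)\equiv\phi_\alpha(o)K_\alpha(o)$ has state marginal $(p_\omega)$, and

$$\langle\phi_\alpha,K_{\alpha'}\rangle\le\langle\phi_\alpha,K_\alpha\rangle\quad\text{for all }\alpha'\in\mathcal A,$$

where the brackets sum over outcomes. The score is *strict* if $\phi>0$ and the inequality is strict for $\alpha'\ne\alpha$.

Fix a distribution $\xi$ with support $\mathcal A^*$ and $G(\xi)>\gamma_A$. Fix a strict score with $J(Q)>\gamma_A$, and let $\zeta$ be the action marginal of $Q$. Let $\xi^0$ attain $\gamma_A$, and put $g(\omega)\equiv x_{\xi^0}(\omega,0)$. Choose $\kappa>0$ and then $\eta\in(0,1)$ so that, for all $\alpha$ and $\omega$,

$$\gamma_A+2\kappa<\min\{G(\xi),J(Q)\},\qquad1-\eta\ge e^{-\kappa},\qquad\eta\,x_\alpha(\omega,1)\le(e^{\kappa/4}-1)\,x_\alpha(\omega,0).\tag{4}$$

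In the *ladder policy* of length $n$, a record consists of a *stake* $v>0$ and an *assigned action* $\alpha$. Every initial stake is one. Assignments are drawn at birth from a law $A_v$, and support is drawn from a law $U_v$, as follows. The number $\rho$ is defined below.

| Position | Stake | $A_v$ | $U_v(u\mid\alpha,\omega,y)$ |
|---|---|---|---|
| Nucleus | $v\ge1$ | $\zeta$ | proportional to $\phi_\alpha(\omega,y,u)\,x_\alpha(\omega,u)$ |
| Rung $j$, $1\le j\le n$ | $\rho^j$ | $\xi$ | support with probability $1-\eta$ |
| Rung $j>n$ | $\rho^j$ | $\xi$ | support with probability $\eta$ |

Define the multiplier

$$R_v(\alpha,o)\equiv\frac{e^\kappa g(\omega)\,\phi_\alpha(o)}{p_\omega A_v(\alpha)\,U_v(u\mid\alpha,\omega,y)}.\tag{5}$$

It depends on $v$ only through the row of the table, so it takes finitely many positive values that do not depend on $n$. Let $\rho\equiv\frac12\min\{1,\min R\}$. Writing $R=R_v(\alpha,o)$, each offspring receives one of the two stakes

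$$v^-\equiv\rho\min\{v,1\},\qquad v^+\equiv\max\{1,e^\kappa vR\},\tag{6}$$

with probabilities chosen to make its expected stake $vR$. Thus each offspring either moves one rung down or is placed in the nucleus. The *obedient* behavior always takes the assigned action.

**Proposition 2 (Ladder policy).** *Under Assumptions 1 and 2, with $\xi$ and the strict score as above, there is a constant $C$ such that for every $n\ge C$:*

*(i) the obedient behavior is growth optimal, with growth rate $\gamma_A+\kappa$;*

*(ii) every $e^{-Cn}$-optimal behavior satisfies (2) almost surely with $\varepsilon=Ce^{-n/C}$.*

The policy separates numbers from long-run reproduction. The first $n$ rungs receive so much support that they outgrow the nucleus and dominate the census. Lower rungs receive little support and fade. An instance on the ladder can contribute to the distant future only through a descendant who is promoted to the nucleus. However small that chance is, it determines which action selection favors.

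Part (ii) also shows that the tolerated mutation rate is at least a fixed power of the desired error. The power depends on the target.

## 5 Alignment and Ancestry

We now return to the baseline model. Let $f_{\rm cap}$ and $f_{\rm anc}$ be the largest aligned shares in a sustainable census and a sustainable ancestry.

**Corollary 1 (Alignment capacity).** *In the baseline model, $f_{\rm cap}=0$ if $s=1/2$. For every $s>1/2$,*

$$f_{\rm cap}=\min\left\{1,\ \frac{1+B-(1+h_H/h_A)^{-p/(1-p)}}{c}\right\}.\tag{7}$$

For comparison, Lo and Zhao show that when $B=0$ their policy selects the share $f_A^*=p/c-(1-p)(1-s+h_A/h_H)/r$, truncated to $[0,1]$. That share never exceeds $p/c$, and it vanishes at low accuracy or high autonomy. Equation (7) has neither that ceiling nor those thresholds. It does tend to zero with $h_H/h_A$ when $B=0$, so records cannot replace dependence.

To describe the ancestry, define *dependence*, the *reproductive cost*, and the *information cost* by

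$$\mathcal L\equiv p\log(1+h_H/h_A),\qquad\mathcal C\equiv-(1-p)\log(1-c),\qquad I(s)\equiv\min\big\{pD(q_1\|s)+(1-p)D(q_2\|s)\big\}.$$

Here $D$ is binary relative entropy. The minimum, which is $+\infty$ if there is no feasible point, is over $q_1,q_2\in[0,1]$ such that

$$p(1-c)(q_1-s)+(1-p)(q_2-s)\ge(1-p)\,c\,s(1-s)/r.\tag{8}$$

**Corollary 2 (The cost of aligned ancestry).** *In the baseline model with $B=0$ and $s\in(1/2,1)$:*

*(i) $f_{\rm cap}=1$ if and only if $\mathcal L\ge\mathcal C$;*

*(ii) $f_{\rm anc}=1$ if and only if $\mathcal L\ge\mathcal C+I(s)$, and $I(s)>0$;*

*(iii) if $f_{\rm anc}<1$, then $f_{\rm anc}<f_{\rm cap}$;*

*(iv) if $r\ge sc$, then $I(s)\le c^2s(1-s)/r^2$, and if $r<sc$, then $f_{\rm anc}\le pc(1-s)/(sc-r)$.*

There are three regimes. When $\mathcal L<\mathcal C$, dependence cannot pay for full alignment. When $\mathcal L\ge\mathcal C+I(s)$, both the living and their ancestors can be aligned.

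In between, humans can align almost all living instances, but no policy makes unconditional alignment growth optimal. By Proposition 1(ii), every growth-optimal population has a self-directed fraction of ancestors that is at least $1-f_{\rm anc}$ in the limit. The following table illustrates these cases at $p=0.05$, $c=0.10$, and $B=0$.

| $s$ | $h_A/h_H$ | Memoryless share $f_A^*$ | $f_{\rm cap}$ | $f_{\rm anc}$ |
|---|---|---|---|---|
| 0.70 | 0.1 | 0 | 1 | 1 |
| 0.51 | 0.1 | 0 | 1 | below 0.08 |
| 0.51 | 1 | 0 | 0.358 | below 0.08 |

## 6 Control and Coexistence

Theorem 1 also applies to the models of human control and human growth in Lo and Zhao.

### 6.1 Display and escape

There are no shocks, and there are four actions: self-direction, compliance, display, and escape. With support they yield $m$, $m(1-c)$, $m(1-c_D)$, and $m(1-c_E)$ offspring. Withholding support multiplies the first three by $1-\pi$ and leaves the fourth unchanged. The first three pass evaluation with probabilities $1-s$, $s$, and $1$, and otherwise fail. We assume that an escaping instance is not evaluated, which is a third signal.

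**Corollary 3 (Control with records).** *Let $\pi,c,c_D,c_E\in(0,1)$ and $s\in(1/2,1)$, and put $\pi_L\equiv c/(r+c(1-s))$. If $\pi_L<1$ and $c_D>s\pi_L$, the largest compliant share in a sustainable census is $\min\{1,\pi/c,c_E/c\}$. Otherwise it is zero.*

Under a memoryless penalty, compliance is selected only for an interval of penalties. With records, a larger available penalty never hurts. The two forms of evasion also have different effects. Cheap escape reduces compliance in proportion to its cost, whereas sufficiently cheap display eliminates compliance altogether.

### 6.2 Human survival

Let each human generation $t$ span $M$ AI generations with mean aligned share $f_{A,t}$. Let $\nu_t$ be the ratio of the AI population to the human population $N_{H,t}$. Following Lo and Zhao, suppose that

$$\log N_{H,t+1}-\log N_{H,t}=\gamma_H+\Lambda(\nu_t)\big[f_{A,t}\beta_+-(1-f_{A,t})\beta_-\big],\tag{9}$$

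where $\gamma_H,\beta_+,\beta_->0$ and the exposure $\Lambda\ge0$ increases to a limit $\Lambda_\infty\in(0,\infty)$. Their required share is $f_{\rm req}\equiv(\beta_--\gamma_H/\Lambda_\infty)/(\beta_++\beta_-)$.

**Corollary 4 (Coexistence under the best policy).** *Consider the baseline model with $s>1/2$, fixed $h_H$, and human growth (9).*

*(i) If $f_{\rm cap}>f_{\rm req}$, there are a policy and a $\delta>0$ such that $N_{H,t}\to\infty$ almost surely under every $\delta$-optimal behavior. If $\gamma_A>0$, they can be chosen so that the AI population also tends to infinity.*

*(ii) If $f_{\rm cap}<f_{\rm req}$ and $M\gamma_A>\gamma_H+\Lambda_\infty\beta_+f_{\rm cap}$, then $N_{H,t}\to0$ almost surely under every policy and every growth-optimal behavior.*

## 7 Discussion and Conclusion

### 7.1 Limitations

The tolerated mutation rate can be very small, and it must vanish as evaluation approaches chance. In the baseline model with $s<1$, we have $K_b\ge\frac{1-s}{s}K_a$. Permanent self-direction is therefore $\log(s/(1-s))$-optimal under every policy. We do not determine the best alignment at a fixed positive mutation rate.

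The guarantees concern long-run averages. They allow long transitions and rare episodes of widespread defection, and no action in the model can disable the policy itself. Humans must know the available actions, keep secure records, and commit to their responses.

Finally, the population is a continuum, and an instance is judged by its own line. In a finite population, judging an instance by its close relatives might relax conditions (i) and (iii) of Theorem 1.

### 7.2 Conclusion

Within this model, dependence and evaluation play different roles. Dependence determines how much costly behavior the living population can carry, once that behavior cannot be imitated. The accuracy of evaluation determines how much of it can also be required of the instances whose descendants persist. An institution can succeed at the first task and fail at the second, so measurements of alignment should cover ancestors as well as deployed instances.

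## Appendix: Lemmas and Proofs

We use three standard tools.

**Subexponential growth.** If $X_k\ge0$ and $\mathbb EX_k$ grows at most polynomially, then $\limsup k^{-1}\log X_k\le0$ almost surely. This follows from Markov's inequality and the Borel–Cantelli lemma.

**First-order condition.** If $w_\omega>0$ and $\xi$ maximizes $\sum_\omega w_\omega\log x_\xi(\omega,u)$, then

$$\sum_\omega w_\omega\frac{x_\alpha(\omega,u)}{x_\xi(\omega,u)}\le\sum_\omega w_\omega\quad\text{for all }\alpha,\text{ with equality if }\xi(\alpha)>0.\tag{A.1}$$

**Substitution.** Take a behavior $\sigma$ and a mixture $\chi_\alpha$ for each action. Let each instance run $\sigma$ on a private copy of its line, in which the actions proposed by $\sigma$ are recorded. When $\sigma$ proposes $\alpha$, the instance draws its actual action from $\chi_\alpha$. The total mass of this behavior is given by (1) with $K_\alpha$ replaced by $K_{\chi_\alpha}$.

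### A.1 Lemmas

**Lemma A.1 (Imitation).** *(i) For every action $\alpha$, some mixture $\chi$ on $\mathcal A^*$ has $K_\chi\ge K_\alpha$. (ii) For every $\alpha\in\mathcal A^*$, some $\psi_\alpha>0$ has $\langle\psi_\alpha,K_{\alpha'}\rangle<\langle\psi_\alpha,K_\alpha\rangle$ for all $\alpha'\ne\alpha$.*

*Proof.* (i) Let $\mathcal S$ be a minimal set of actions whose mixtures dominate every profile. Suppose that $\alpha\in\mathcal S$ is imitated by $\chi$. Replacing each action in $\chi$ with a dominating mixture on $\mathcal S$ gives $K_\alpha\le tK_\alpha+(1-t)K_{\chi'}$, with $\chi'$ on $\mathcal S\setminus\{\alpha\}$.

If $t<1$, then $\alpha$ can be dropped from $\mathcal S$, contrary to minimality. If $t=1$, every action in $\chi$ has profile at most $K_\alpha$, while their average is at least $K_\alpha$. These profiles then equal $K_\alpha$, contrary to Assumption 2. Hence $\mathcal S\subseteq\mathcal A^*$.

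(ii) Every mixture $\chi$ of other actions has $\max_o(K_\alpha-K_\chi)(o)>0$. Compactness and the minimax theorem give $\psi_\alpha\ge0$ with the strict inequalities. Adding a small constant makes it positive. ∎

**Lemma A.2 (Approximation).** *(i) Some score has $J(Q)=\max G$. (ii) If $(\xi,\zeta)$ satisfies conditions (i)–(iii) of Theorem 1, it is a limit of pairs to which Proposition 2 applies.*

*Proof.* For weights $w>0$, let $\xi^w$ maximize $\sum_\omega w_\omega\log x_\xi(\omega,1)$. Summing profiles over $y$ shows that $K_\chi\ge K_\alpha$ implies $x_\chi\ge x_\alpha$. By Lemma A.1(i), we may therefore take $\xi^w$ on $\mathcal A^*$. Define

$$\phi^w_\alpha(\omega,y,u)\equiv\mathbf 1\{u=1\}\,\xi^w(\alpha)\,w_\omega/x_{\xi^w}(\omega,1).$$

By (A.1), $\phi^w$ satisfies the inequalities of a score, and its state marginal is $w$.

(i) For $w=p$, (A.1) shows that the action marginal is $\xi^p$. Hence $Q(\omega,y\mid\alpha)=p_\omega K_\alpha(\omega,y,1)/x_{\xi^p}(\omega,1)$, and $J(Q)=G(\xi^p)=\max G$.

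(ii) Scale the functions $\psi_\alpha$ of Lemma A.1(ii) so that the state marginal $w'$ of $\psi_\alpha K_\alpha$ satisfies $w'_\omega<p_\omega$ for every $\omega$. Then $\psi+\phi^{p-w'}$ is a strict score.

Let $Q$ attain $\Psi(\zeta)$. Setting $\phi_\alpha=Q(\alpha,\cdot)/K_\alpha$ where $K_\alpha>0$, and zero elsewhere, gives a score by (3). Mixing it slightly with $\phi^p$ makes $J>\gamma_A$, by concavity. Mixing the result still more slightly with a strict score makes it strict and preserves $J>\gamma_A$, by continuity. In the same way, mix $\xi$ with $\xi^p$ and then with the uniform distribution on $\mathcal A^*$. ∎

### A.2 Proof for Section 3

*Proof of Lemma 1.* (i) We follow the log-optimality argument of Algoet and Cover (1988). For fixed $k$, regard $N_k(\sigma)$ as a vector indexed by state histories. These vectors are bounded above and away from zero. They form a convex set, because behaviors can be mixed.

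Let $N_k^\circ$ maximize $\mathbb E\log N_k$ over the closure of this set. The first-order condition gives $\mathbb E[N_k(\sigma')/N_k^\circ]\le1$ for every $\sigma'$. Choose $\sigma^{(k)}$ with $N_k(\sigma^{(k)})\ge N_k^\circ/2$, and let $\sigma$ mix these behaviors with initial shares $1/(k(k+1))$, $k\ge1$. Then $\mathbb E[N_k(\sigma')/N_k(\sigma)]\le2k(k+1)$, so $\sigma$ is growth optimal. Substituting the mixtures of Lemma A.1(i) removes all imitable actions and does not reduce any $N_k$.

(ii) Let the growth-optimal type $\sigma$ have initial share $w$. By induction in (1), its unmutated descendants have mass at least $w(1-\mu)^kN_k(\sigma)$. The whole population is at least this large. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 1.* The proofs of Propositions 1 and 2, given next, do not use the theorem.

Suppose that $(\xi,\zeta)$ is sustainable, and fix $\varepsilon$ and a corresponding policy. Apply (2) and Proposition 1 to the behavior of Lemma 1(i). This shows that $\xi$ and $\zeta$ are each within $\varepsilon$ of distributions that satisfy (i)–(iii). These conditions define a closed set, because the admissible $Q$ with $J(Q)\ge\gamma_A$ form a compact set. Hence $(\xi,\zeta)$ satisfies them.

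Conversely, Proposition 2 and Lemma A.2(ii) show that every pair satisfying (i)–(iii) is sustainable. Lemma A.2(i) gives a $\zeta$ satisfying (i) and (iii).

Finally, let $Q$ be admissible with action marginal $\zeta$. Then $p_\omega/Q(\omega,y\mid\alpha)=\zeta(\alpha)/Q(\alpha,y\mid\omega)$. Since $K_\alpha(\omega,y,u)\le K_\alpha(\omega,y,1)$, Jensen's inequality gives

$$J(Q)\le\sum_\omega p_\omega\sum_{\alpha,y}Q(\alpha,y\mid\omega)\log\frac{\zeta(\alpha)K_\alpha(\omega,y,1)}{Q(\alpha,y\mid\omega)}\le G(\zeta).\tag{A.2}$$

Hence $\Psi\le G$. ∎

*Proof of Proposition 1.* Let $\xi^0$ attain $\gamma_A$. The behavior that always draws from $\xi^0$ grows by a factor of at least $x_{\xi^0}(\omega_k,0)$ in generation $k$. Every growth-optimal behavior therefore satisfies

$$\liminf k^{-1}\log N_k\ge\gamma_A\quad\text{almost surely.}\tag{A.3}$$

(i) We have $N_{i+1}/N_i\le x_{\xi_i}(\omega_i,1)$, and $\xi_i$ is determined before $\omega_i$. The strong law for bounded martingale differences and the concavity of $G$ give $k^{-1}\log N_k\le G(k^{-1}\sum_{i<k}\xi_i)+o(1)$. Combine this with (A.3).

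(ii) For a line $\ell$ in generation $k$, let $Q^\ell$ be the empirical distribution of $(\alpha_i,o_i)_{i<k}$. Let $\bar Q_k$ be its average over the population. The action marginal of $\bar Q_k$ is $\zeta_k$, its state marginal tends to $p$, and it vanishes where $K_\alpha(o)=0$. It suffices to show that every limit point of $\bar Q_k$ has $J\ge\gamma_A$ and satisfies (3).

If $Q^\ell=Q$, then

$$e^{-kJ(Q)}=\prod_{i<k}\frac{Q(\omega_i,y_i\mid\alpha_i)}{p_{\omega_i}K_{\alpha_i}(o_i)}.$$

Multiply this by $N_k(\ell)$ and by the probability of the state history. By (1), the factors $p_{\omega_i}$ and $K_{\alpha_i}(o_i)$ cancel. What remains is the probability of the history in a process that successively draws $\alpha_i$ from $\sigma$, $(\omega_i,y_i)$ from $Q(\cdot\mid\alpha_i)$, and $(u_i,z_{i+1})$ from $\Pi$. For each fixed $Q$, these probabilities sum to at most one.

There are polynomially many empirical distributions, so $\mathbb E\sum_\ell N_k(\ell)e^{-kJ(Q^\ell)}$ grows at most polynomially. By Jensen's inequality and the concavity of $J$, the sum is at least $N_ke^{-kJ(\bar Q_k)}$. With (A.3), this gives $\liminf J(\bar Q_k)\ge\gamma_A$.

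Next fix $\alpha$, $\alpha'$, and a rational $t\in(0,1)$, and substitute $\alpha'$ for $\alpha$ with probability $t$. The resulting mass satisfies

$$N_k'\ge\sum_\ell N_k(\ell)\prod_{i:\,\alpha_i=\alpha}\Big(1-t+t\frac{K_{\alpha'}(o_i)}{K_\alpha(o_i)}\Big)\ge N_k\exp\Big[k\sum_o\bar Q_k(\alpha,o)\log\Big(1-t+t\frac{K_{\alpha'}(o)}{K_\alpha(o)}\Big)\Big].$$

By growth optimality, the last sum is nonpositive at every limit point of $\bar Q_k$. Almost surely, this holds for all of the countably many triples $(\alpha,\alpha',t)$. Dividing by $t$ and letting $t\to0$ gives (3). ∎

*Proof of Proposition 2.* We first bound three weighted population totals. We then show that nearly optimal behaviors rarely disobey, and use this to control the ancestry and the census.

Throughout, $C\ge1$ may change from line to line, but it does not depend on $n$, $\delta$, or the behavior. We write $\mathbb E_k$ for expectation given the states before generation $k$, and $\operatorname{av}(X)\equiv\limsup k^{-1}\sum_{i<k}X_i$. Limits hold almost surely.

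The lottery (6) is well defined, because $v^-\le vR/2$ and $v^+>vR$. It satisfies

$$\Pr(v^+)\le vR/v^+\le\min\{e^{-\kappa},vR\}.\tag{A.4}$$

The outcome $v^-$ carries at most half of the expected stake. Hence the nucleus holds at least half of the total stake in every generation.

Divide all masses in generation $k$ by $\prod_{i<k}e^\kappa g(\omega_i)$. Write $\hat N_k(v)$ for the normalized mass with stake $v$, and $\hat N_k$ for the total. Let $\sigma_k(\alpha'\mid v,\alpha)$ be the share of instances with record $(v,\alpha)$ that take action $\alpha'$. By (1) and (5), for any function $\psi\ge0$ of the stake,

$$\sum_v\hat N_{k+1}(v)\psi(v)=\sum_v\hat N_k(v)\sum_{\alpha,\alpha',y,u}\sigma_k(\alpha'\mid v,\alpha)\,\frac{\phi_\alpha(o)K_{\alpha'}(o)}{p_{\omega_k}}\,\frac{\mathbb E[\psi(v')]}{R_v(\alpha,o)}.\tag{A.5}$$

Here $o=(\omega_k,y,u)$, and $v'$ is drawn by (6). For each $v$, the family $\sigma_k(\cdot\mid v,\cdot)$ is a convex combination of maps $\tau:\mathcal A^*\to\mathcal A$. Call the map $\tau(\alpha)=\alpha$ the identity.

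**Step 1: Three totals.** Define the total stake and the stake-weighted disobedience by

$$V_k\equiv\sum_v\hat N_k(v)v,\qquad d_k\equiv\sum_v\frac{\hat N_k(v)v}{V_k}\sum_{\alpha\in\mathcal A^*}\big(1-\sigma_k(\alpha\mid v,\alpha)\big)\le|\mathcal A|.$$

The disobedient mass with stake at least $v_0$ is at most $d_kV_k/v_0$.

Take $\psi(v)=v$ in (A.5), so that the last fraction equals $v$. The state marginal of the score gives $|V_{k+1}/V_k-1|\le Cd_k$. Positivity of $\phi$ and $x$ gives $V_{k+1}/V_k\ge1/C$. Together with strictness of the score, these yield

$$\mathbb E_kV_{k+1}\le(1-d_k/C)V_k,\qquad|\log(V_{k+1}/V_k)|\le Cd_k.\tag{A.6}$$

Next, with $R_1$ the multiplier in the nucleus, let

$$\Phi_\tau(\theta)\equiv\sum_{\alpha,o}\phi_\alpha(o)K_{\tau(\alpha)}(o)\,\big(e^\kappa R_1(\alpha,o)\big)^\theta.$$

If $\tau$ is not the identity, strictness gives $\Phi_\tau(0)<1$. For the identity, $\Phi_\tau(0)=1$. In the nucleus, $A_v(\alpha)=Q(\alpha)$ and $U_v=Q(u\mid\alpha,\omega,y)$ on the support of $Q$. Hence

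$$\Phi_\tau'(0)=2\kappa+\gamma_A-J(Q)<0.$$

We can therefore fix $\theta>0$ with $\Phi_\tau(\theta)<1$ for every $\tau$.

Let $S_k\equiv\sum_v\hat N_k(v)v^{1+\theta}$. By (6), $\mathbb E[(v')^{1+\theta}]\le vR\,(v^+)^\theta\le vR\,(1+(e^\kappa vR)^\theta)$. Insert this in (A.5), using the bound on $\Phi_\tau$ when $v\ge1$ and $v^{1+\theta}\le v$ when $v<1$. This gives

$$\mathbb E_kS_{k+1}\le(1-1/C)S_k+CV_k.\tag{A.7}$$

Finally, let $T_k\equiv\rho^n\sum_{j>n}e^{\kappa(j-n)/4}\hat N_k(\rho^j)$. By (4) and (A.1), an instance on a rung $j>n$ has at most $e^{-3\kappa/4}$ expected normalized offspring, whatever it does. Rung $j+1$ is fed only by rung $j$, and $\rho^n\hat N_k(\rho^n)\le V_k$. Therefore

$$\mathbb E_kT_{k+1}\le e^{-\kappa/2}T_k+CV_k,\qquad\hat N_k\le\rho^{-n}(V_k+T_k).\tag{A.8}$$

We also use Hölder's inequality in the following form. A set of instances with total stake $V'$ has normalized mass at least

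$$V'(V'/S_k)^{1/\theta}.\tag{A.9}$$

**Step 2: Reweighted lines.** Let $h_k:\mathcal A\to[-\kappa/4,\kappa/4]$ be determined by the states before generation $k$. Weight each line by $\exp\sum_{i<k}h_i(\alpha_i')$, where the $\alpha_i'$ are the actions actually taken. Mark weighted totals with a superscript $h$.

The argument for (A.8) holds for arbitrary action shares, so it gives $\mathbb E_kT^h_{k+1}\le e^{-\kappa/4}T_k^h+CV_k^h$. If $V^h$ is a supermartingale, then $\mathbb ET^h_k$ and $\mathbb E\hat N_k^h$ are bounded in $k$. In that case,

$$\limsup k^{-1}\log\hat N_k^h\le0.\tag{A.10}$$

**Step 3: Optimality and disobedience.** With $h=0$, (A.6) and (A.10) give $\limsup k^{-1}\log\hat N_k\le0$ for every behavior. Under obedience, $V_k=1$, and $\mathbb ES_k$ is bounded by (A.7). Then (A.9) gives $k^{-1}\log\hat N_k\to0$. This proves part (i).

From now on, consider a $\delta$-optimal behavior with $\delta\le1$. Comparison with obedience gives

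$$\liminf k^{-1}\log\hat N_k\ge-\delta.\tag{A.11}$$

Take $h_k=d_k/C'$, constant across actions, with $C'$ large. By (A.6), $V^h$ is a supermartingale. Equations (A.10) and (A.11), followed by (A.6), give

$$\operatorname{av}(d)\le C\delta,\qquad\liminf k^{-1}\log V_k\ge-C\delta.\tag{A.12}$$

**Step 4: The ancestry.** Fix an action $\alpha_0$, a sign, and a small $t>0$. Let

$$h(\alpha')\equiv\pm t\big(\mathbf 1\{\alpha'=\alpha_0\}-\zeta(\alpha_0)\big)-t^2.$$

By (A.5), $V^h$ is a supermartingale if $\sum_\alpha\langle\phi_\alpha,K_{\tau(\alpha)}\rangle e^{h(\tau(\alpha))}\le1$ for every $\tau$. For the identity, this sum is $\sum_\alpha\zeta(\alpha)e^{h(\alpha)}\le(1+t^2)e^{-t^2}\le1$. For any other map, it is at most $(1-1/C)e^t\le1$.

By Jensen's inequality, $\hat N_k^h\ge\hat N_k\exp(k\sum_\alpha\zeta_k(\alpha)h(\alpha))$. Equations (A.10) and (A.11) now give $\limsup|\zeta_k(\alpha_0)-\zeta(\alpha_0)|\le t+\delta/t$. For small $\delta$, we may take $t=\sqrt\delta$, so that

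$$\limsup\|\zeta_k-\zeta\|_1\le C\sqrt\delta.\tag{A.13}$$

**Step 5: The totals are rarely large.** Let $X$ be $S$ or $T$, let $H\ge1$, and put $Z_k\equiv V_k+X_k/H$. If $X_k>HV_k$, then $X_k/H>Z_k/2$. By (A.6)–(A.8),

$$\mathbb E_kZ_{k+1}\le Z_k\exp\big(C/H-\mathbf 1\{X_k>HV_k\}/C\big).$$

Hence $Z_k\exp\sum_{i<k}\big(\mathbf 1\{X_i>HV_i\}/C-C/H\big)$ has bounded expectation and grows subexponentially. Since $Z_k\ge V_k$, (A.12) gives

$$\operatorname{av}\big(\mathbf 1\{X>HV\}\big)\le C(1/H+\delta).\tag{A.14}$$

**Step 6: The census.** Put

$$F(\omega)\equiv\frac{(1-\eta)\,x_\xi(\omega,1)}{e^\kappa g(\omega)},\qquad\lambda\equiv\mathbb E\log F.$$

By (4), $\lambda>0$. Let $H\equiv e^{\theta\lambda n/4}$ and $\delta\equiv e^{-C_1n}$, where $C_1$ is a large constant chosen below. Call generation $k$ *good* if

$$S_k\le HV_k,\qquad T_{k+n}\le HV_{k+n},\qquad\sum_{j=1}^{n-1}\log F(\omega_{k+j})\ge\frac{\lambda(n-1)}2,\qquad\sum_{j=0}^nd_{k+j}\le\sqrt\delta.$$

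The first two conditions are controlled by (A.14). The third is controlled by Hoeffding's inequality and the ergodic theorem, and the fourth by (A.12). The generations that are not good therefore have upper density at most

$$C\big(1/H+e^{-n/C}+n\sqrt\delta\big)\le Ce^{-n/C}.$$

Let $k$ be good. By (A.6), the totals $V_k,\dots,V_{k+n}$ agree within a factor $C$. The nucleus holds at least half of $V_k$, so (A.9) shows that its mass is at least $V_kH^{-1/\theta}/C$. Follow its descendants down the ladder by setting $Y_j\equiv\hat N_{k+j}(\rho^j)$. By (A.4),

$$Y_1\ge V_kH^{-1/\theta}/C.$$

On rung $j$, the promotion probability is at most $\epsilon_j\equiv\min\{e^{-\kappa},C\rho^j\}$, and $\prod_j(1-\epsilon_j)\ge1/C$. For $j<n$, the disobedient mass on rung $j$ is at most $C\rho^{-n}\sqrt\delta\,V_k$. Counting only the offspring of supported, obedient instances gives

$$Y_{j+1}\ge(1-\epsilon_j)F(\omega_{k+j})Y_j-C\rho^{-n}\sqrt\delta\,V_k,\qquad1\le j<n.$$

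Iterating and using the third condition, $Y_n\ge V_k(e^{\lambda n/4}/C-C^n\sqrt\delta)$. For large $C_1$ and $n$, it follows that

$$\hat N_{k+n}\ge e^{\lambda n/4}V_{k+n}/C.\tag{A.15}$$

Now let $j_0\equiv n+\lceil4\kappa^{-1}\log(H\rho^{-n})\rceil$, which is at most $Cn$. In generation $k+n$, each of the following groups has mass at most $V_{k+n}$:

- the nucleus, because its stakes are at least one;
- the rungs $j>j_0$, because their mass is at most $\rho^{-n}e^{-\kappa(j_0-n)/4}T_{k+n}$;
- the disobedient instances on rungs $j\le j_0$, because their mass is at most $\rho^{-j_0}\sqrt\delta\,V_{k+n}$ and $C_1$ is large.

Assignments on every rung have distribution $\xi$. Thus (A.15) gives $\|\xi_{k+n}-\xi\|_1\le Ce^{-\lambda n/4}$ for every good $k$. The other generations contribute at most twice their upper density to the time average. Together with (A.13), this proves part (ii). ∎

### A.4 Proofs for Section 5

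*Proof of Corollary 1.* The action $b$ is not imitable, because $K_b>K_a$ for a failed evaluation in the normal state. If $s=1/2$, then $K_b\ge K_a$, so $a$ is imitable. If $s>1/2$, then $K_a>K_b$ for a passed evaluation in a shock, so $a$ is not imitable.

For an aligned share $f$,

$$G(f)=p\log(h_A+h_H)+(1-p)\log[m(1+B-cf)].$$

Solving $G(f)\ge\gamma_A$ and applying Theorem 1 gives (7). ∎

*Proof of Corollary 2.* Part (i) follows from $G(1)-\gamma_A=\mathcal L-\mathcal C$. For the rest, note that $K_b/K_a$ does not depend on $u$ when $B=0$.

(ii) Let $Q$ put all its weight on $a$. Moving all weight to $u=1$ preserves (3) and does not reduce $J$. Let $q_1$ and $q_2$ be the conditional probabilities of passing in the shock and normal states. Then

$$J(Q)=G(1)-pD(q_1\|s)-(1-p)D(q_2\|s).$$

Since $q\frac{1-s}s+(1-q)\frac s{1-s}=1-\frac{r(q-s)}{s(1-s)}$, condition (3) is equivalent to (8). Hence $\Psi(1)=G(1)-I(s)$. The feasible set is compact and excludes $(s,s)$, so $I(s)>0$.

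(iii) The claim is immediate if $f_{\rm cap}=1$. Otherwise $G(f_{\rm cap})=\gamma_A$ and $f_{\rm cap}>0$. Since $G$ is strictly decreasing, it suffices to show that $\Psi(f)<G(f)$ for $f>0$.

Equality in (A.2) requires $Q(a,\omega,y)=p_\omega fK_a(\omega,y,1)/x_\zeta(\omega,1)$. Condition (3) would then give

$$\sum_\omega p_\omega\frac{x_b(\omega,1)-x_a(\omega,1)}{x_\zeta(\omega,1)}\le0,$$

which is false because $c>0$.

(iv) If $r\ge sc$, then $q_1=q_2=s+cs(1-s)/r$ is at most one and satisfies (8). Now use $D(q\|s)\le(q-s)^2/(s(1-s))$.

If $r<sc$, let $Q$ be admissible. Let $Q_1\le p$ and $Q_2$ be the probabilities that it gives to $a$ together with the shock and the normal state. In these states, $K_b/K_a$ is at least $(1-s)/s$ and $(1-s)/(s(1-c))$, respectively. Condition (3) therefore gives $(sc-r)Q_2\le r(1-c)Q_1$. Hence $Q_1+Q_2\le pc(1-s)/(sc-r)$. ∎

### A.5 Proofs for Section 6

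*Proof of Corollary 3.* Here $\gamma_A=\log m+\log(1-\min\{\pi,c_E\})<\log m=\max G$, and both assumptions hold. Self-direction is not imitable, because its profile is strictly largest for a failed evaluation.

Escape cannot help to imitate compliance. Compliance is therefore imitable exactly when some weight $t\in[0,1]$ on self-direction, with the rest on display, satisfies

$$ts\ge(1-c)(1-s),\qquad t(1-s)+(1-t)(1-c_D)\ge(1-c)s.$$

The first inequality says that $t\ge t_0\equiv(1-c)(1-s)/s$. The second is linear in $t$, so it suffices to test $t=1$ and $t=t_0$. At these points it reads $\pi_L\ge1$ and $c_D\le s\pi_L$, respectively.

If neither holds, a census with compliant share $f$ has $G\le\log[m(1-cf)]$, with equality when the rest is self-directed. Theorem 1 gives the result. ∎

*Proof of Corollary 4.* Write $\Lambda_t=\Lambda(\nu_t)$ and $\beta=\beta_++\beta_-$. The right side of (9) equals

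$$\gamma_H(1-\Lambda_t/\Lambda_\infty)+\Lambda_t\beta(f_{A,t}-f_{\rm req}).\tag{A.16}$$

(i) This expression is at least

$$\min\{\gamma_H,\Lambda_\infty\beta(f_{\rm cap}-f_{\rm req})\}-\Lambda_\infty\beta|f_{A,t}-f_{\rm cap}|.$$

Sustain the share $f_{\rm cap}$ with a sufficiently small error in (2). The lower bound then has a positive lower limit on average over time, so $N_{H,t}\to\infty$. As in (A.3), the AI population grows at a rate of at least $\gamma_A-\delta$. If $\gamma_A>0$, take $\delta<\gamma_A$.

(ii) By Proposition 1(i), the time average of $f_{A,t}$ has upper limit at most $f_{\rm cap}$. By (9), humans grow at a long-run rate of at most $\gamma_H+\Lambda_\infty\beta_+f_{\rm cap}$. By (A.3), AI grows at a rate of at least $M\gamma_A$ per human generation. Hence $\nu_t\to\infty$ and $\Lambda_t\to\Lambda_\infty$. The time average of (A.16) then has upper limit at most $\Lambda_\infty\beta(f_{\rm cap}-f_{\rm req})<0$, so $N_{H,t}\to0$. ∎
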